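# Auditing Mean Edit Position Is Almost as Cheap as Aligning: Algorithms and Conditional Lower Bounds for All-Optima Temporal Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

An all-optima audit reports the range of a trajectory statistic over every minimum-cost alignment. Zhang, Hafez and Alanwar compute the range of the mean edit position by a quadratic dynamic program. We determine how far this cost can be reduced for unit-cost Levenshtein alignment of trajectories with total length $N$ and distance $k$. The exact range can be computed deterministically in $\widetilde O(N+k^2)$ time, within logarithmic factors of the Landau–Vishkin bound for one alignment.

We prove two lower bounds under the Orthogonal Vectors Hypothesis, for $k=\Theta(N^\kappa)$. If $1/2<\kappa\le1$, the audit needs $k^{2-o(1)}$ time. This holds even when an optimal alignment is supplied and the only task is to distinguish a unique optimum from a range covering almost all of $[0,1]$. If $0<\kappa\le1$ and position is replaced by an arbitrary table of position weights, the audit needs $(Nk)^{1-o(1)}$ time, which matches banded dynamic programming.

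Unconditionally, the mean positions $\mu^\pm$ of the two extreme tracebacks confine that of every optimal alignment to $[\mu^++\mu^--1,\ \mu^++\mu^-]$. Each bound is asymptotically attained wherever it is not vacuous.

## 1 Introduction

An edit distance counts deviations without dating them. Suppose an agent calls one tool 100 times, and a perturbed run calls it 101 times. The distance is one, and the extra call can be placed at the start, at the end, or anywhere between.

Zhang, Hafez and Alanwar (2026) show that this ambiguity affects published agent diagnoses. Two optimal tracebacks give different temporal labels on 55.9% of their 1,586 nonzero trajectory pairs. Their remedy is the sharp range of the mean edit position over all optimal alignments. They compute it in $O(nm)$ time for lengths $n$ and $m$, and they place all additive readouts on the optimal-path DAG in one polynomial class (their App. B.1 and D.1–D.2).

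We show that this class contains readouts of very different cost. One alignment takes $O(N+k^2)$ time, but the optimal-path DAG can have $\Theta(Nk)$ states. For mean position, the audit can skip almost all of them. For arbitrary position weights, it conditionally cannot.

Earlier work gives fast algorithms for one alignment (Ukkonen, 1985; Landau and Vishkin, 1988) and for costs that depend on the edited letters (Cassis et al., 2023; Gorbachev and Kociumaka, 2025). Neither covers a secondary objective that depends on where the edits occur. To our knowledge, the best previous bound for the sharp range is $O(Nk)$, obtained by restricting the dynamic program to a band.

For unit edit costs, we contribute the following:

- A sharp description of what the two extreme tracebacks certify about the mean position of every other optimum.
- An exact $\widetilde O(N+k^2)$ audit of mean position, and an exact $\widetilde O(N+k^3)$ audit for all monotone position weights.
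- Lower bounds under the Orthogonal Vectors Hypothesis: $k^{2-o(1)}$ for mean position even with an optimum supplied, and $(Nk)^{1-o(1)}$ for arbitrary position weights. They hold for $k=\Theta(N^\kappa)$ with $\kappa>1/2$ and $\kappa>0$, respectively.

These are worst-case results, and we make no claim about running times on the released trajectories.

## 2 Temporal Readouts and Two-Traceback Certificates

**The alignment grid.** Let $a=a_0\cdots a_{n-1}$ and $b=b_0\cdots b_{m-1}$ be nonempty token sequences, with $N=n+m$ and Levenshtein distance $k\ge1$. A *state* $(i,j)$ has row $i$, column $j$ and diagonal $j-i$. An insertion leads to $(i,j+1)$ and a deletion to $(i+1,j)$. The edge to $(i+1,j+1)$ is a match if $a_i=b_j$ and a substitution otherwise. Matches are free, and the three types of *edit* cost one. An alignment is a path from $(0,0)$ to $(n,m)$, and $\mathcal A^\star$ is the set of alignments of cost $k$.

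**The readouts.** Following Zhang et al., the position $\pi(i,j)$ is either $i/n$ or $\frac12(i/n+j/m)$. Our results hold for both choices. An edit has the position of the state it leaves, and $\mu(A)$ is the mean position of the edits of $A$. Their audit reads $\mu<.40$ as early and $\mu>.50$ as late.

**Definition 1 (Position-weighted readout).** An edit of type $\sigma$ leaving $(i,j)$ has weight $w_\sigma(i,j)$, and $h_w(A)$ is the total weight of the edits of $A$. The weight is *monotone* if $w_\sigma(i+1,j+1)\ge w_\sigma(i,j)$. It is *affine* if $w_\sigma(i,j)=\alpha i+\beta j+c_\sigma$. The *sharp range* consists of the minimum and maximum of $h_w$ on $\mathcal A^\star$.

Up to scaling, $\mu$ is an affine readout. We work on a word RAM. Weights are $O(\log N)$-bit integers available in constant time, and $\widetilde O$ hides powers of $\log N$.

**What two tracebacks certify.** Starting at $(0,0)$ and using only edges of optimal alignments, let $A^+$ prefer an insertion, then a diagonal edge, then a deletion. Let $A^-$ use the opposite order, and write $\mu^\pm=\mu(A^\pm)$. These two paths enclose every optimal alignment in the grid. Their mean positions need not enclose its mean position, but their sum constrains it.

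**Proposition 1 (Two-traceback certificate).** *Every $A\in\mathcal A^\star$ satisfies*

$$\mu^++\mu^--1\;\le\;\mu(A)\;\le\;\mu^++\mu^-. \tag{1}$$

*Let $x,y\in[0,1]$. If $x+y\le1$, there are instances with $(\mu^+,\mu^-,\max\mu)$ arbitrarily close to $(x,y,x+y)$. If $x+y\ge1$, there are instances with $(\mu^+,\mu^-,\min\mu)$ arbitrarily close to $(x,y,x+y-1)$.*

Agreement between the tracebacks is therefore not a certificate. Both can read about $.26$, which is early, while a third optimum reads about $.52$, which is late. The valid tests are $\mu^++\mu^-<.40$ for early and $\mu^++\mu^->1.50$ for late.

The proof compares edit counts at a fixed position. The separation of $A^+$ and $A^-$ is at most the number of edits they have made, and also at most the number they have left. That separation limits how far an enclosed path can run ahead or fall behind (App. A.1).

## 3 Sharp Temporal Ranges: Algorithms and Complexity

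### 3.1 An Exact Audit at the Cost of One Alignment

**Theorem 1 (Sharp ranges without the full DAG).** *For unit-cost Levenshtein alignment, the sharp range can be computed deterministically*

*(a) in $\widetilde O(N+k^2)$ time for affine weights, including mean edit position;*

*(b) in $\widetilde O(N+k^3)$ time for monotone weights.*

*The distance $k$ need not be given.*

**Proof idea.** A latest optimal alignment can be assumed to take every available match. The Landau–Vishkin algorithm keeps only the furthest state for each diagonal and edit count. An audit must also account for paths that lag behind these states, since they may have collected more weight earlier.

We show that a lagging optimal path has no choices. It repeats one type of edit until it reaches one of $O(k^2)$ checkpoints. Simulating these forced stretches proves (b).

For (a), we cut the instance wherever $A^+$ and $A^-$ meet. Each ambiguous piece has two disjoint optimal alignments, which makes its strings repetitive. Its grid then has few distinct tiles at every scale. An affine weight is easily translated between copies of a tile, so each forced stretch takes polylogarithmic amortized time (App. A.2–A.4).

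### 3.2 A Readout-Dependent Cost Frontier

The Orthogonal Vectors problem asks whether two sets $U,V\subseteq\{0,1\}^\rho$ of size $s$ contain $u\in U$ and $v\in V$ with $\langle u,v\rangle=0$. The Orthogonal Vectors Hypothesis (OVH) states that it has no $O(s^{2-\delta}\operatorname{poly}(\rho))$ algorithm for any $\delta>0$. The Strong Exponential Time Hypothesis implies OVH (Williams, 2005).

Computing $k$ is already quadratically hard under OVH (Backurs and Indyk, 2015). An auditor, however, usually starts with an alignment returned by the pipeline. The next result shows that this does not lower the exponent.

**Theorem 2 (A supplied optimum does not help).** *Assume OVH, and fix $\eta\in(0,1/2)$, $\kappa\in(1/2,1]$ and $\delta>0$. Consider pairs over eight tokens with $k=\Theta(N^\kappa)$, given together with an optimal alignment $A_0$ satisfying $\mu(A_0)\le\eta$. No $O(k^{2-\delta})$-time algorithm distinguishes the following cases:*

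*(i) $A_0$ is the only optimal alignment;*

*(ii) some optimal alignment has mean position at least $1-\eta$.*

Thus no polynomial saving is available for testing uniqueness, detecting solver dependence, deciding the early/late label, or estimating the range width within any constant below $1/2$.

**Proof idea.** The supplied alignment must be optimal in both cases, so a hidden alignment may tie with it but never beat it. We use a subsequence gadget in which an orthogonal pair gains one match. A parity constraint caps the total gain at one, however many such pairs exist. If this gain is available, almost all insertions can be postponed to the end (App. A.5).

**Theorem 3 (Arbitrary position weights cost as much as the whole band).** *Assume OVH, and fix $\kappa\in(0,1]$ and $\delta>0$. Let the weight depend only on the row and be given as a table of nonnegative $O(\log N)$-bit integers. No $O((Nk)^{1-\delta})$-time algorithm computes the exact sharp range on pairs with $k=\Theta(N^\kappa)$. This holds over six tokens, even when $b$ is a prefix of $a$.*

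**Proof idea.** Take $a=Q^{t+1}$ and $b=Q^t$, so that finding one optimum is trivial. The period $Q$ stores one set of vectors. The weight table stores different vectors in each copy of $Q$, which defeats the reuse of tiles. An extreme alignment selects one vector from each collection (App. A.6).

| Readout | Exact method | Time | Lower bound under OVH |
|---|---|---|---|
| Mean position, affine weights | checkpoints and shared tiles | $\widetilde O(N+k^2)$ | $k^{2-o(1)}$ |
| Monotone weights | checkpoints | $\widetilde O(N+k^3)$ | $k^{2-o(1)}$ |
| Arbitrary position weights | banded dynamic program | $O(Nk)$ | $(Nk)^{1-o(1)}$ |

*Table 1: Cost of the all-optima audit. The lower bounds apply in the parameter ranges of Theorems 2 and 3. The $O(Nk)$ algorithm is classical.*

## 4 Related Work

The audit and its position conventions are due to Zhang et al. (2026). Lember et al. (2014) study highest and lowest optimal alignments for longest common subsequences. Banding, greedy matching and furthest-reaching states come from Ukkonen (1985), Myers (1986), and Landau and Vishkin (1988).

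For letter-dependent edit costs of at least one and weighted distance $k$, Cassis et al. (2023) achieve $\widetilde O(N+\sqrt{Nk^3})$ time. Gorbachev and Kociumaka (2025) achieve $\widetilde O(N+k^2)$ for small integer costs, and Wang (2026) treats metric costs. In these models, equal substrings have equal costs wherever they occur. Theorem 3 shows that such bounds cannot extend to arbitrary position weights under OVH, even when the weights only break ties.

Quadratic lower bounds for the primary objective are due to Backurs and Indyk (2015), Abboud et al. (2015), and Bringmann and Künnemann (2015). Lower bounds in the low-distance regime are also known for unequal indel and substitution costs (Goldenberg et al., 2023) and for dynamic time warping (Boneh et al., 2026). In both of our reductions, the primary problem is already solved.

## 5 Limitations and Conclusion

The results concern unit-cost alignment, exact optima and additive readouts. The lower bounds are conditional, and their instances are synthetic. We have not implemented the algorithm, and the quadratic program may well be faster on short trajectories. For general monotone weights, a gap remains between the upper and lower bounds. Theorem 3 concerns the range and leaves open whether detecting a nonconstant readout is cheaper for arbitrary weights.

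For mean edit position, the cost is determined up to subpolynomial factors under OVH. Auditing every optimal alignment costs about as much as finding one, and it remains that expensive after one has been found.

## Appendix A: Proofs

**Scope and navigation.** A.1 proves Proposition 1. A.2–A.4 prove Theorem 1. A.5 and A.6 prove Theorems 2 and 3.

**Contribution attribution.** That disjoint alignments force compressibility is due to Kociumaka et al. (2021). Cassis et al. (2023) use nearby copies to bound the number of distinct tiles, and Gorbachev and Kociumaka (2025) use hierarchical decompositions of the grid. A.3 adapts these ideas and proves the version we need. In A.5, dummy blocks follow the episode-matching reduction of Bille et al. (2022), while sliding padding and weighting by repetition follow Abboud et al. (2015). The new ingredients are inequality (1), the forced stretches of A.2 and their batch evaluation, the capped gain of A.5, and the construction of A.6.

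**Standard facts.** Let $D(i,j)$ be the distance from $(0,0)$ to $(i,j)$. Then

$$|D(u)-D(v)|\le\|u-v\|_1,\qquad |j-i|\le D(i,j)\le D(i+1,j+1). \tag{A1}$$

Every prefix of an optimal alignment has cost equal to $D$ at its last state.

When needed, extend $a$ and $b$ by runs of two different fresh sentinels, which never match. For $|d|\le e$, let $F(d,e)$ be the furthest state on diagonal $d$ with $D\le e$. After $\widetilde O(N)$ preprocessing, the end of any run of matches can be found in constant time. The distance $k$ and all $F(d,e)$ with $e\le k$ then take $O(k^2)$ time (Landau and Vishkin, 1988).

### A.1 The two-traceback certificate

*Enclosure.* Draw the edges as straight segments, so that distinct edges meet only at states. Along a path, the diagonal is a 1-Lipschitz function $d(\xi)$ of $\xi=i+j$. Every optimal alignment satisfies

$$d^-(\xi)\le d(\xi)\le d^+(\xi). \tag{A2}$$

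Otherwise it would leave $A^+$ or $A^-$ at a common state by an edge of higher priority. In particular, no point of an optimal alignment has both a smaller row and a larger column than a point of $A^+$. The symmetric statement holds for $A^-$.

*Proof of (1).* Fix $t\in[0,1)$. Let $u=(i,j)$ be the first state of $A$ with $\pi>t$, and put $e=D(u)$. Then $e$ counts the edits of $A$ with position at most $t$. Define $u^\pm=(i^\pm,j^\pm)$ and $e^\pm$ in the same way.

We claim that $i^+\le i$ and $j^+\ge j$. Suppose $i^+>i$. The predecessor of $u^+$ has row at least $i$ and position at most $t$, so its column is less than $j$. The midpoint of the edge entering $u^+$ then has row greater than $i$ and column less than $j$, contradicting enclosure. If $j>j^+$, the same argument applies to the edge entering $u$. Symmetrically, $i^-\ge i$ and $j^-\le j$.

Let $\Delta$ be the diagonal of $u^+$ minus that of $u^-$. The claim gives $\|u-u^+\|_1+\|u-u^-\|_1=\Delta$. By (A1),

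$$|e^++e^--2e|\le\Delta .$$

Both extreme paths start on diagonal $0$ and end on diagonal $m-n$. Hence

$$\Delta\le\min\{e^++e^-,\;2k-e^+-e^-\}.$$

It follows that $e^++e^--k\le e\le e^++e^-$. Since $\mu(A)=\int_0^1(1-e/k)\,dt$, integration gives (1).

*Sharpness.* Take $p\ge2$, $q\ge1$, $k=p+q$ and $R\ge p$. With $W=(10^{k-1})^k1$, set

$$a=0^{R+q}\,W\,0^q\,2^S,\qquad b=0^R\,10^{k-1}\,W\,2^S=0^R\,W\,0^{k-1}1\,2^S .$$

Matching $W$ to its second occurrence in $b$ takes $p$ insertions before it and $q$ deletions after it. Of these insertions, $p-1$ can be made at the very start. Matching $W$ to its first occurrence takes $q$ deletions before it and $p$ insertions after it. These deletions can be made at the very start or just before $W$.

An alignment of cost at most $k$ matches one of the $k+1$ ones of $a$. It does so on a diagonal $d\equiv-q\pmod k$, and its cost is at least $|d|+|d-(p-q)|$. This equals $k$ for $d\in\{p,-q\}$ and is larger otherwise. So the distance is $k$, and every optimum is of one of two kinds:

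- $p$ insertions, a matched one, then $q$ deletions;
- $q$ deletions, a matched one, then $p$ insertions.

Neither kind edits a letter $2$, because both strings contain $S$ of them.

Let $R+S\to\infty$ with $R/(R+S)\to t$. Edits after a matched one have position $t+o(1)$. By their priorities, $A^+$ starts with $p-1$ insertions and $A^-$ starts with $q$ deletions. Therefore

$$\mu^+=tq/k+O(1/k)+o(1),\qquad \mu^-=tp/k+o(1).$$

Deleting just before $W$ gives mean position $t+o(1)$, and no optimum exceeds $t+o(1)$. For $0<x+y\le1$, choose $t=x+y$ and let $k\to\infty$ with $q/k\to x/t$. The case $x=y=0$ follows by taking a limit.

Reversing both strings exchanges $A^+$ with $A^-$ and replaces each position $\pi$ by $1-\pi+o(1)$. This proves sharpness of the lower bound. ∎

### A.2 Checkpoints and forced stretches

It suffices to maximize $h_w$ for monotone $w$. Reversing both strings and negating the weight turns minimization into maximization, and it preserves both monotonicity and affinity. Also, every affine weight or its negative is monotone.

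Call an alignment *greedy* if it takes the match edge whenever one is available.

**Lemma 1.** *For monotone $w$, some maximizer of $h_w$ on $\mathcal A^\star$ is greedy.*

*Proof.* Take a maximizer and the first state $(i,j)$ at which it refuses a match. By symmetry, assume that it makes $r\ge1$ insertions and then leaves row $i$. If it leaves by a deletion or substitution, it pays $r+1$. A match followed by at most $r$ insertions reaches the same state, which contradicts optimality. So it leaves by a match.

Replace this segment by a match followed by $r$ insertions. The cost is unchanged and each insertion moves by $(1,1)$, so $h_w$ does not decrease. Any first refusal now occurs later. Repeating the exchange proves the lemma. ∎

Now work in the grid extended by sentinels. A *stop* is a state with no match edge. Both $(n,m)$ and every $F(d,e)$ are stops. A *move* from a stop is one edit followed by matches up to the next stop.

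A *$\sigma$-checkpoint of level $e$*, for $1\le e\le k$, is the result of a move of type $\sigma$ from some $F(d,e-1)$. The only checkpoint of level $0$ is $F(0,0)$. Each level has at most one checkpoint of each type on each diagonal, so there are $O(k^2)$ in total.

**Lemma 2 (Forced stretches).** *Let $x_0=F(0,0),x_1,\dots,x_k=(n,m)$ be the stops of a greedy optimal alignment, and let move $e$ have type $\sigma$. Either $x_e$ is a $\sigma$-checkpoint of level $e$, or $\sigma$ is an insertion or deletion, $e<k$, and move $e+1$ also has type $\sigma$.*

*Proof.* Suppose move $e$ is a substitution on diagonal $d$. Its edit ends at a state with $D=e$. By (A1), $x_{e-1}=F(d,e-1)$, so $x_e$ is a substitution checkpoint.

Suppose it is an insertion, and let $x_e=(i,j)$ lie on diagonal $d$. Let $f$ be the row of $F(d-1,e-1)$. The move starts in a row at most $f$. If $i\ge f$, its run of matches passes through $(f,f+d)$, so $x_e$ is the insertion checkpoint.

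If $i<f$, then $(i+1,j)$ lies on diagonal $d-1$ in a row at most $f$. By (A1),

$$D(i+1,j)\le e-1,\qquad D(i+1,j+1)\le e.$$

An optimal alignment therefore cannot continue from $x_e$ by a deletion or substitution. Moreover, $x_e\ne(n,m)$: appending a letter that never matches cannot reduce the distance, so $D(n+1,m)\ge k$. Hence another insertion follows. Deletions are symmetric. ∎

Define the *checkpoint graph*, whose nodes are checkpoints together with their levels. Each node has at most three outgoing arcs:

1. One substitution move, if it lands on a checkpoint of the next level.
2. Repeated insertion moves, up to the first landing on an insertion checkpoint of the current level.
3. The corresponding sequence of deletion moves.

Each move raises the level by one. Arcs that would exceed level $k$ or leave the original grid are omitted. An arc has the total weight of its edits.

Every path in this graph from level $0$ to $(n,m)$ at level $k$ spells an optimal alignment. By Lemma 2, every greedy optimal alignment is spelled in this way. By Lemma 1, the heaviest such path has weight $\max_{\mathcal A^\star}h_w$. The graph is acyclic, so this path is found in $O(k^2)$ time.

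Each arc can be constructed by simulating at most $k$ moves. This proves Theorem 1(b). ∎

### A.3 Evaluating forced stretches in repetitive strings

The *insertion walk* from a state takes the match edge when available and the insertion edge otherwise. A *walk query* specifies a stop $x$ and a number $r$ with $D(x)+r\le k$. It asks for the stop reached after $r$ insertion moves and for the sum of the rows of those insertions.

An interval $[f,g)$ of a string $c$ is a *copy phrase with offset $p\ge1$* if $c_y=c_{y-p}$ throughout the interval.

**Lemma 3.** *Suppose that $a$ and $b$ are each given as a concatenation of $O(k)$ single letters and copy phrases with offsets at most $2k$. Then any $q$ walk queries can be answered online in total time $\widetilde O(N+k^2+q)$.*

*Proof.* Pad both strings with sentinels to length $M=N+k$. This adds $O(1)$ phrases. States with $D\le k$ have row at most $n+k$ and column at most $m+k$. All queried walks therefore stay in $[0,M)^2$ and in the band $|j-i|\le k$.

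*Removing overlaps.* Split a phrase with offset $p$ into pieces whose lengths and offsets are $p,2p,4p,\dots$. Once the offset exceeds $2k$, keep the length and offset fixed. The last piece may be shorter. The new offsets are valid because the phrase, together with the preceding $p$ letters, has period $p$. There are now

$$z=O(k\log(2k)+N/k)$$

phrases. Each copy phrase has length at most its offset, and each offset is at most $4k$.

*Nested blocks.* For $\ell=0,\dots,H=\lfloor\log_3k\rfloor$, we cut each string into blocks of *scale* $\ell$. Write $\lambda=3^\ell$. At scale $0$, every position is a cut. At scale $\ell\ge1$, start with the cut $0$ and sweep to the right.

Call $y$ *inherited* if it is a cut of scale $\ell-1$, lies in a copy phrase with offset $p$, and $y-p$ is an already placed cut of scale $\ell$. From the current cut $x$, choose the next one by the first applicable rule:

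1. If $x+3\lambda\ge M$, choose $M$ and finish.
2. Choose the first inherited position in $[x+\lambda,x+3\lambda]$.
3. Choose the first cut of scale $\ell-1$ that is at least $x+\lambda$.

By induction, blocks of scale $\ell-1$ have length at most $\lambda$, so rule 3 chooses a position below $x+2\lambda$. The partitions are thus nested. Blocks of scale $\ell$ have length in $[\lambda,3\lambda]$, except that the last may be shorter. Each sweep takes $O(M)$ time.

*Claim.* For a copy phrase $[f,g)$ with offset $p$, a position $y\in[f+12\lambda,g-12\lambda]$ is a cut of scale $\ell$ if and only if $y-p$ is.

This is trivial at scale $0$. Let $\ell\ge1$ and assume the interval is nonempty. The claim at scale $\ell-1$ holds on $J=[f+4\lambda,g-4\lambda]$. Call $y\in J$ a *target* if $y-p$ is a cut of scale $\ell$. Since $y-p<f$, these source cuts are placed before the sweep enters the phrase. From then on, the inherited positions in $J$ are exactly the targets. Consecutive targets are between $\lambda$ and $3\lambda$ apart, and any $3\lambda$ consecutive positions of $J$ contain one. Rule 1 does not apply at a cut in $J$.

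Let $x<f+7\lambda$ be the first cut in $J$, and let $y<x+4\lambda$ be the first target at least $x+\lambda$. If $y\le x+3\lambda$, it is the next cut. Otherwise rule 3 chooses some $x'\in[x+\lambda,x+2\lambda)$, and rule 2 then chooses $y$. After reaching $y<f+11\lambda$, the sweep passes from each target to the next. The last target is at least $g-7\lambda$. This proves the claim.

*Labels.* Label a block of scale $0$ by its letter. Label a higher block by a name for the sequence of labels of its $O(1)$ children. Equal labels imply equal contents. By the claim, a block inside $[f+12\lambda,g-12\lambda]$ has the same label as the block $p$ positions earlier.

Call a block *fresh* if no block of the same string, scale and label starts within the preceding $4k$ positions. Each phrase meets $O(1)$ fresh blocks at each scale, so there are $O(z)$ per scale.

*Counting tiles.* A *tile* is the set of states in the product of an $a$-block and a $b$-block of the same scale. Its *type* is the pair of labels. We use only tiles contained in a tile of scale $H$ that meets the band. Their starting row $x$ and starting column $y$ satisfy $|x-y|\le7k$.

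For a given type, choose a tile with $|x-y|\le7k$ that minimizes $x+y$. The block that starts later must be fresh. Otherwise we could move it back by at most $4k$, preserving both the type and the inequality. There are $O(z)$ choices for the fresh block and $O(k/\lambda)$ for the other. So $O(zk/\lambda)$ types occur at scale $\ell$.

*Crossings.* An *entry* of a tile is a state in its first row or first column. The *crossing* from an entry records the first state of the insertion walk outside the tile and the sum of the insertion rows up to that point. Both are stored relative to the tile's corner. The number of insertions is the change of diagonal, so absolute sums are recovered in constant time.

A crossing depends only on the type and on one of $O(\lambda)$ relative entries. There are thus $O(zk)$ crossings per scale. At scale $0$, a crossing is one step. At higher scales it is composed of $O(1)$ crossings of the scale below, because the walk is monotone and enters each subtile at an entry. Compute crossings on demand and store them in a search tree. The total cost is $\widetilde O(zk)=\widetilde O(N+k^2)$.

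The tiles of scale $H$ that meet the band have $O(M)$ entries in total. For each, store the results of $1,2,4,\dots$ successive crossings of such tiles. This takes $\widetilde O(M)$ further time.

*Queries.* The requested stop is the last state of the walk on a known diagonal $d$. Call a crossing *safe* if it ends in $[0,M)^2$ on a diagonal at most $d$.

Begin at scale $0$. Make safe crossings until the walk is at an entry of the next scale, and then move up. Continue until a crossing is unsafe or scale $H$ is reached. At scale $H$, use the stored powers of two to make as many safe crossings as possible. Then descend through the scales, making safe crossings at each until one is unsafe.

Each scale below $H$ uses $O(1)$ crossings, since they take place within one tile of the scale above. The final unsafe crossing is the insertion that leaves diagonal $d$. Summing along the way answers the query with $O(\log N)$ lookups. ∎

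### A.4 Proof of Theorem 1(a)

*Splitting the instance.* Compute the table $F$ for the reversed strings. Binary search in it gives the distance from any state to $(n,m)$, or shows that this distance exceeds $k$. We can therefore trace $A^+$ and $A^-$ in $\widetilde O(N+k^2)$ time.

Cut at all their common states. By (A2), every optimal alignment passes through these states and uses every common edge. The maximum of $h_w$ is thus a sum over the pieces, and the weight stays affine on each. The lengths of the pieces sum to $N$ and their distances sum to $k$. It suffices to treat one piece in which $A^+$ and $A^-$ share no edge. We reuse $N$ and $k\ge1$ for its parameters.

*Finding copy phrases.* If $A^-$ matches $a_i$ to $b_j$ and $A^+$ matches $b_j$ to $a_{i'}$, put $\varphi(i)=i'$. Then $a_{i'}=a_i$. Enclosure and edge-disjointness give $i'<i$. Both paths stay in the band, so $i-i'\le2k$.

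The map $\varphi$ is undefined at no more than $2k$ positions. If it is defined at $i$ and $i+1$, then $\varphi(i+1)=\varphi(i)+1$ unless one of the paths has an edit between the corresponding matches. Each edit accounts for at most one such break. Hence $a$ splits into $O(k)$ letters and copy phrases with offsets at most $2k$. The same holds for $b$ by symmetry, so Lemma 3 applies.

*Building the arcs.* Substitution arcs take $O(k^2)$ time in total. An insertion move preserves $c=e-d$, the level minus the diagonal. For each of the $O(k)$ values of $c$, sweep $e$ upward and maintain the insertion walks whose arcs have not yet ended.

At level $e$, all these walks stop on diagonal $e-c$. Keep them in a balanced search tree ordered by the row of that stop. An insertion move preserves this weak order, because the end of a run of matches is a nondecreasing function of its starting row. The tree therefore stays valid as $e$ increases. Keys are evaluated by walk queries when needed.

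At level $e-1$, each pending walk is no further than $F(e-c-1,e-1)$. At level $e$, it is thus no further than the insertion checkpoint. So the walks that land on this checkpoint are the largest elements of the tree. Remove them and record their arcs. Then insert the walks that start at the at most three checkpoints of this level and diagonal.

This uses $O(k^2\log(2k))$ walk queries in total. A query returns the sum of the rows of an arc's insertions. Their diagonals are known consecutive integers, which determines the sum of their columns and hence the affine weight. Deletion arcs are built by exchanging $a$ and $b$. By Lemma 3, the checkpoint graph is constructed in $\widetilde O(N+k^2)$ time. ∎

### A.5 Hardness with a supplied optimum

Take an Orthogonal Vectors instance $U,V$ and put $r=s+1$. List $U$ as $u_1,\dots,u_r$ with $u_1=u_2$. Form a list $v_1,\dots,v_{4r}$ of vectors from $V$ in which each vector appears at two consecutive indices in $(r,3r]$.

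Append $(1,0)$ to $u_i$ for even $i$ and $(0,1)$ for odd $i$. Append $(0,1)$ to $v_j$ for even $j$ and $(1,0)$ for odd $j$. Now $u_i\perp v_j$ exactly when the original vectors are orthogonal and $i\equiv j\pmod2$. We reuse $\rho$ for the new dimension.

For a set $I$ of coordinates, define the block

$$B(I)=\langle\,c_1\,;\,c_2\,;\cdots c_\rho\,;\,\rangle,$$

where $c_l$ is the letter $1$ if $l\in I$ and is empty otherwise. The brackets and semicolons are letters. The semicolons ensure that $B(I)$ is a subsequence of $B(I')$ exactly when $I\subseteq I'$.

Let $P_i$ be the block of the support of $u_i$, let $T_j$ be the block of the zeros of $v_j$, and let $Z$ be the block of all coordinates. Put

$$P=P_1\cdots P_r,\qquad x=\prod_{j=1}^{4r}(Z\,T_j\,{*}),\qquad y={*}^{4r}\,P\,{*}^{4r}.$$

Call $Z\,T_j\,{*}$ *unit $j$*. Give the star weight $1$ and every other letter weight $3$, and set $\tau=3|P|+3r+2$.

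**Lemma 4 (Capped gain).** *Every common subsequence of $x$ and $y$ has weight at most $\tau$. Weight $\tau$ is attained exactly when an orthogonal pair exists. In that case it is attained with a matched letter in every unit.*

*Proof.* Suppose an orthogonal pair exists. Then $u_i\perp v_j$ for some $i\ge2$ and $j\in(r,3r]$. Embed $P_1,\dots,P_{i-1}$ in the blocks $Z$ of units $j-i+2,\dots,j$. Embed $P_i$ in $T_j$, and embed the remaining blocks in the blocks $Z$ of units $j+1,\dots,j+r-i$. Exactly $r-2$ stars of $x$ lie inside this embedding, and all the others can be matched. The weight is $\tau$, and every unit is used.

For the upper bound, fix a common subsequence. Call $P_i$ *intact* if all its letters are matched, and let $f$ count the blocks that are not intact. Letters other than stars contribute at most $3(|P|-f)$. If $f=r$, the total is at most $3|P|+r<\tau$. Assume $f<r$.

An intact $P_i$ spans consecutive blocks of $x$, from the one holding its opening bracket to the one holding its closing bracket. Different intact blocks have disjoint spans. If the span is a single $T_j$, call $i$ *cheap* and put $j(i)=j$. Then $u_i\perp v_j$, so $j(i)-i$ is even. Otherwise the span contains a block $Z$, and we let $j(i)$ be the unit of one such block.

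Let $i<i'$ be consecutive intact indices, with $f'=i'-i-1$ indices between them. Then $j(i')\ge j(i)$, and the inequality is strict unless $i'$ is cheap. Define

$$\psi(i)=2\lfloor (j(i)-i)/2\rfloor .$$

Whether or not $i'$ is cheap, $\psi(i')\ge\psi(i)-f'-1$. Both values of $\psi$ are even, so

$$\psi(i')\ge\psi(i)-2f'.$$

Let $i_1$ and $i_2$ be the first and last intact indices. Suppose $f_{\rm in}$ of the other indices lie between them and $f_{\rm out}$ lie outside. Summing the last inequality gives

$$j(i_2)-j(i_1)\ge(r-1-f_{\rm out})-2f_{\rm in}-1\ge r-2-2f.$$

The stars of units $j(i_1),\dots,j(i_2)-1$ are unmatched, because $P$ contains no star. The weight is therefore at most

$$3(|P|-f)+4r-(r-2-2f)=\tau-f.$$

If $f=0$ and no index is cheap, then $j(r)-j(1)\ge r-1$ and the weight is at most $\tau-1$. Weight $\tau$ thus requires an orthogonal pair. ∎

*Removing weights.* Obtain $x'$ and $y'$ by writing each letter other than a star three times. Their longest common subsequence has length equal to the maximum weight above. One direction follows by tripling. For the other, split a common subsequence into maximal runs of one letter. In each run other than a run of stars, keep matched pairs $1,4,7,\dots$. The kept pairs lie in distinct triples on both sides, and their weight is at least the length of the run.

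Let $G=O(\rho)$ be twice the largest unit length in $x'$. Obtain $y''$ by placing $\diamond^G$ before each letter of $y'$ and at its end. If an orthogonal pair exists, every unmatched stretch of $x'$ in the embedding of Lemma 4 has length at most $G$. It can be substituted against this padding. So $x'$ aligns to $y''$ with $\tau$ matches and no deletion.

*Proof of Theorem 2.* Put $g=\tau+|x'|+|y''|$, $K=\lceil2g/\eta\rceil$ and $R=\lceil4K^{1/\kappa}/\eta\rceil$. Using eight tokens in total, define

$$a=\#^\tau\,x'\,0^R,\qquad b=\diamond^\tau\,y''\,0^K\,\#^\tau\,\diamond^{|x'|}\,0^R .$$

Every alignment has cost

$$m-(\text{number of matches})+(\text{number of deletions}).$$

At most $R$ zeros are matched. A match of $\#$ crosses every match between $x'$ and $y''$, so the two kinds cannot occur together. By Lemma 4, there are at most $R+\tau$ matches.

Let $A_0$ insert $\diamond^\tau y''0^K$, match $\#^\tau$, substitute $x'$ and match $0^R$. It has $R+\tau$ matches and no deletion. It is therefore optimal, and $k=K+g$. Its edits have row and column at most $K+2g\le2K$. Since $n,m\ge R$, we get $\mu(A_0)\le2K/R\le\eta$.

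Suppose there is no orthogonal pair. Every optimum must then match all of $\#^\tau$ and use no deletion. Before these matches it can only insert. After them, the remaining strings have equal length, so it stays on one diagonal. Hence $A_0$ is the unique optimum.

Suppose there is an orthogonal pair. Substitute $\#^\tau$ against $\diamond^\tau$, and align $x'$ to $y''$ with $\tau$ matches and no deletion. Then match $0^R$ to the first $R$ zeros of $b$ and insert everything else. This alignment is optimal. Its last $K$ insertions occur in row $n$ and in columns at least $m-K$. Its mean position is at least

$$\frac K{K+g}\Bigl(1-\frac KR\Bigr)\ge1-\eta .$$

Finally, $k=O(s\rho^2)$ and $N=\Theta(k^{1/\kappa})$. The strings and $A_0$ are built in $O(N)$ time, and $1/\kappa<2$. An $O(k^{2-\delta})$ distinguisher would therefore refute OVH. ∎

### A.6 Hardness for arbitrary position weights

*Proof of Theorem 3.* Append to each $u\in U$ its complement, and pad each $v\in V$ with zeros. Inner products are unchanged, and all vectors of $U$ now have the same number of ones. We reuse $\rho$ for the new dimension.

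Put $h=\lceil s^\kappa\rceil$ and cover $V$ by $\lceil s/h\rceil$ groups of $h$ vectors. We build one instance for each group $v^1,\dots,v^h$.

*The strings.* Define a *slot* $Z$, a *host* $X$ and a *probe* $P(v)$ by

$$Z=\langle\,(01;)^\rho\,\rangle,\qquad X=Z^h,\qquad P(v)=\langle\,v_1\,;\cdots v_\rho\,;\,\rangle .$$

Every probe has length $L=2\rho+2<|X|$ and embeds in a single slot in exactly one way. Using six tokens in total, set

$$Q=X\,\#\,P(v^1)\,\#\cdots P(v^h)\,\#,\qquad a=Q^{t+1},\qquad b=Q^t,$$

where $t=\lceil|Q|^{1/\kappa-1}\rceil$. Then $k=|Q|=\Theta(h\rho)$ and $N=\Theta(k^{1/\kappa})$.

The optimal alignments are exactly the embeddings of $b$ as a subsequence of $a$. Their edits delete the unmatched positions. Minimizing $h_w$ is therefore the same as maximizing the weight of the matched positions of $a$.

*The weights.* Hosts $2,\dots,t+1$ of $a$ contain $th\ge h^{1/\kappa}\ge s$ slots. Assign a vector of $U$ to each slot of $a$ so that every vector appears in these hosts. In slot $c\in\{1,\dots,h\}$ of a host, with vector $u$, define

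$$\varepsilon=\begin{cases}+c&\text{on the opening bracket},\\-c&\text{on the closing bracket},\\-u_l&\text{on the letter }1\text{ of coordinate }l,\\0&\text{elsewhere}.\end{cases}$$

Let $C=1+2\sum|\varepsilon|$, where the sum runs over all host positions. A host position has weight $C+\varepsilon$, and every other row has weight $0$. These weights are nonnegative and polynomial in $N$. All hosts have the same total weight $T$. By the choice of $C$, a heaviest embedding matches as many host positions as possible.

*The heaviest embeddings.* The letters $\#$ split $b$ into $t$ segments of length $|X|$ and further segments of length $L$. A host contains no $\#$, so it receives letters from at most one segment. There are $t+1$ hosts in $a$, so at most $t|X|+L$ host positions are matched. Equality requires each of the $t$ long segments, and one probe, to lie entirely in a host of its own.

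This count is attained for any probe and any slot of any host $g\ge2$. Match $b$ identically up to that probe in period $g-1$, embed the probe in the slot, and match the rest of $b$ shifted by $k$.

In an embedding that attains the count, let the probe's brackets lie in slots $c\le c'$. The matched weight is at most

$$tT+LC-(c'-c).$$

If $c=c'$, it is exactly $tT+LC-\langle u,v\rangle$, where $u$ belongs to the slot and $v$ to the probe. So the maximum matched weight equals $tT+LC$ exactly when the group contains a vector orthogonal to some $u\in U$.

*Running time.* Each instance has $N\le s\operatorname{poly}(\rho)$ and $Nk\le s^{1+\kappa}\operatorname{poly}(\rho)$. An $O((Nk)^{1-\delta})$ audit would solve Orthogonal Vectors in time

$$s^{1-\kappa}\bigl(s+s^{(1+\kappa)(1-\delta)}\bigr)\operatorname{poly}(\rho),$$

which contradicts OVH. ∎

## References

A. Abboud, A. Backurs and V. Vassilevska Williams. Tight hardness results for LCS and other sequence similarity measures. FOCS, 2015.

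A. Backurs and P. Indyk. Edit distance cannot be computed in strongly subquadratic time (unless SETH is false). STOC, 2015.

P. Bille, I. L. Gørtz, S. Mozes, T. A. Steiner and O. Weimann. The fine-grained complexity of episode matching. CPM, 2022.

I. Boneh, S. Golan and T. Kociumaka. Dynamic time warping in the low-distance regime. arXiv:2609.40249, 2026.

K. Bringmann and M. Künnemann. Quadratic conditional lower bounds for string problems and dynamic time warping. FOCS, 2015.

A. Cassis, T. Kociumaka and P. Wellnitz. Optimal algorithms for bounded weighted edit distance. FOCS, 2023. arXiv:2305.06659.

E. Goldenberg, T. Kociumaka, R. Krauthgamer and B. Saha. An algorithmic bridge between Hamming and Levenshtein distances. ITCS, 2023. arXiv:2211.12496.

E. Gorbachev and T. Kociumaka. Bounded edit distance: Optimal static and dynamic algorithms for small integer weights. STOC, 2025. arXiv:2404.06401.

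T. Kociumaka, E. Porat and T. Starikovskaya. Small-space and streaming pattern matching with $k$ edits. FOCS, 2021.

G. M. Landau and U. Vishkin. Fast string matching with $k$ differences. *Journal of Computer and System Sciences* 37(1), 1988.

J. Lember, H. Matzinger and A. Vollmer. Optimal alignments of longest common subsequences and their path properties. *Bernoulli* 20(3), 2014. arXiv:1407.1233.

E. W. Myers. An $O(ND)$ difference algorithm and its variations. *Algorithmica* 1, 1986.

E. Ukkonen. Algorithms for approximate string matching. *Information and Control* 64, 1985.

J. Wang. Bounded weighted edit distance with metric costs. arXiv:2611.13984, 2026.

R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348, 2005.

Z. Zhang, A. Hafez and A. Alanwar. Cross-view correspondence is a measurement intervention: Two-sided validation for agent evaluation and credit assignment. arXiv:2608.17713, 2026.
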